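# Creation of mass by bounded distributed controls in time-discrete electrowetting on dielectric with pinning

Claude

*Autonomous unpublished manuscript*

The time-discrete electrowetting on dielectric (EWOD) model used as a state system by Antil, Hintermüller, Nochetto, Surowiec and Wegner is shown not to conserve mass as the time step tends to zero. The controls are distributed along the contact line and take values in a fixed interval whose length exceeds twice the pinning threshold. With inertia, and with the velocity carried along by the harmonic mesh motion, a disc at rest can be inflated arbitrarily close to any larger concentric disc, in a time independent of the time step. The condition on the interval is necessary for this. Without inertia, every smooth, strictly expanding family of positively curved closed curves is a limit of the scheme with vanishing fluid velocity, provided it is traversed slowly and its curvature oscillates by less than the excess length of the interval. Conversely, smooth positively curved limits with vanishing fluid velocity cannot recede. As a consequence, without inertia and for large bulk drag and small control cost, the optimal values for barycenter matching can stay a fixed amount below the time-continuous value.

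*2020 Mathematics Subject Classification:* 49M25, 35R35, 65M12, 76D27, 76D45.

*Keywords:* Electrowetting on dielectric, contact line pinning, optimal control of free boundaries, tangential velocity, mass conservation, barycenter matching.

## 1. Introduction

This paper asks whether the control framework of [1] can be carried to the limit of vanishing time step. Its state system, which goes back to [14, 15], advances a planar droplet $\Omega^j$ with boundary $\Gamma^j$, outer normal $\nu^j$ and arclength $s$ by

$$\alpha\frac{u^{j+1}-\tilde u^j}{\delta t}+\beta u^{j+1}+\nabla p^{j+1}=0,\qquad \operatorname{div}u^{j+1}=0\qquad\text{in }\Omega^j,\tag{1.1a}$$

$$p^{j+1}=\kappa^{j+1}+E^j+\lambda^{j+1}+DV^{j+1},\qquad \lambda^{j+1}\in P\operatorname{Sign}(V^{j+1})\qquad\text{on }\Gamma^j,\tag{1.1b}$$

$$\kappa^{j+1}\nu^j=-\partial_s^2\mathbf X^{j+1},\qquad \mathbf X^{j+1}=\mathrm{id}+\delta t\,g^{j+1},\qquad \Gamma^{j+1}=\mathbf X^{j+1}(\Gamma^j).\tag{1.1c}$$

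Here $g^{j+1}$ is the boundary velocity (see Section 2.1), $V^{j+1}=g^{j+1}\cdot\nu^j=u^{j+1}\cdot\nu^j$, and $\operatorname{Sign}(0)=[-1,1]$. The constants $\alpha\ge0$ and $\beta,D,P>0$ measure inertia, bulk drag, contact line friction and pinning.

We use the distributed, box-constrained controls of [1, Section 4.2]. After a constant is absorbed into the pressure, the constraint reads $|E^j|\le M$. We write

$$m:=M-P.$$

The field $\tilde u^j$ is the previous velocity, brought from $\Omega^{j-1}$ to $\Omega^j$. This transfer is left implicit in [1], where the mesh is moved by harmonic lifting [1, Section 4.3]. We carry the velocity with that mesh: $\tilde u^j=u^j\circ(Y^j)^{-1}$, where $Y^j$ is the harmonic extension of $\mathbf X^j$. For $\alpha=0$ no convention is needed.

The analysis in [1] concerns one step at a time. A natural continuation would show that controlled trajectories, and optimal values over a fixed interval $[0,T]$, approach those of an incompressible model as $\delta t\to0$. Since $V^{j+1}$ has mean zero,

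$$|\Omega^{j+1}|-|\Omega^j|=\frac{\delta t^2}{2}\int_{\Gamma^j}g^{j+1}\times\partial_sg^{j+1}\,ds,$$

which suggests a total mass error of order $\delta t$. We show that for every $m>0$ the worst error is of order one.

1. For $\alpha=0$, slow evolutions with normal velocity $\frac12\kappa w^2$, that is, backward curvature flows with a variable coefficient, are limits of (1.1). We require $\operatorname{osc}\kappa<2m$ and a nonzero rate of change of area (Theorem 3.1). A converse holds for smooth positively curved limits (Proposition 3.2).
2. For $\alpha=0$, large $\beta$ and small control cost, this produces a gap between the discrete and continuous optimal values for barycenter matching (Corollary 3.3).
3. For every $\alpha>0$, a disc at rest can be inflated by any factor, in a time independent of $\delta t$ (Theorem 4.1).

The cause is the tangential part of the vector equation (1.1c). A point that slides a distance $\varepsilon$ along the tangent leaves the curve by about $\kappa\varepsilon^2/2$. Neither incompressibility nor the pinning law registers this displacement. By moving a fine corrugation along the contact line, a bounded control can sustain a slide of order $\delta t^{1/2}$ in every step.

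Regarding earlier work, well-posedness of one step and spatial error estimates are proved in [14]. Equation (1.1c) is also the time discretization of Barrett, Garcke and Nürnberg [4], whose tangential velocity for small time steps was identified in [7]. Convergence of schemes of this type has recently been proved for prescribed velocity fields [2] and for curve shortening flow [9, 11]. Those results concern a fixed smooth evolution. It is known that the explicit normal causes an area error, of first order in that setting, and a midpoint normal removes it [3, 8]. We know of no earlier example in which bounded forcing keeps the error from vanishing.

Three ideas are borrowed in spirit. Spurious high frequencies are known to spoil the convergence of discrete control problems for waves [16]. Corrugations with a quadratic mean effect go back to Nash [10]. Tangential drift driven by a transverse wave is the principle of Taylor's swimming sheet [13].

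Section 2 reduces one step to a scalar differential equation and an inequality. Sections 3 and 4 treat $\alpha=0$ and $\alpha>0$. The Appendix contains a perturbation lemma for the Helmholtz decomposition.

## 2. Framework for one time step

We identify $\mathbb R^2$ with $\mathbb C$, put $\mathbb T=\mathbb R/2\pi\mathbb Z$, and orient all curves counterclockwise.

### 2.1 Weak form and admissible trajectories

The velocity space of [1] is the completion of the smooth fields in the norm $(\|\mathbf v\|^2_{H(\operatorname{div})}+\delta t\|\partial_s\mathbf v\|^2_{L^2(\Gamma^j)})^{1/2}$. Its elements are pairs $(u,g)$, consisting of a bulk field and a boundary field with $u\cdot\nu=g\cdot\nu$. Every such pair with $u\in H(\operatorname{div})$ and smooth $g$ occurs. Indeed, subtracting a smooth extension of $g$ from $u$ leaves an $H(\operatorname{div})$-limit of compactly supported fields.

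The weak form [1, (2.1)] consists of $\operatorname{div}u=0$, $\lambda\in P\operatorname{Sign}(V)$ and

$$\int_{\Omega^j}\Big(\alpha\frac{u-\tilde u}{\delta t}+\beta u\Big)\cdot\mathbf v-p\operatorname{div}\mathbf v+\int_{\Gamma^j}(E+\lambda+DV)\,\mathbf v\cdot\nu+\partial_s\mathbf X^{j+1}\cdot\partial_s\mathbf v=0\tag{2.1}$$

for all $\mathbf v$. Testing with the difference of two solutions shows that $E$ determines $(u,g)$.

An *admissible trajectory* is a sequence of such steps with $|E^j|\le M$, in which the $\Gamma^j$ are simple closed $C^{1,1}$ curves and the $\mathbf X^j$ are orientation preserving diffeomorphisms. For $\alpha>0$ we also require the $Y^j$ to be bi-Lipschitz. All curves constructed below are smooth.

**Definition 2.1.** Let $\Sigma(t)$, $0\le t\le1$, be a smooth family of simple closed curves parametrized by $Z(t,\cdot)$. It is a *limit of the scheme with duration $T$* if, for all small $\delta t$, there are admissible trajectories with $\Gamma^0=\Sigma(0)$, $\tilde u^0=0$, and parametrizations $X_j$ of $\Gamma^j$ such that

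$$\max_{j\delta t\le T}\|X_j-Z(j\delta t/T,\cdot)\|_{C^1(\mathbb T)}\to0\qquad(\delta t\to0).$$

The limit is *flowless* if also $\max_j\|u^{j+1}\|_{L^2(\Omega^j)}\to0$.

If $m\le0$, a disc of radius $R$ at rest never moves, because $u=g=0$, $p=1/R$, $\lambda=-E$ solves (2.1). **From now on we assume $m>0$.**

### 2.2 Realizing a prescribed step

Let $X_0,X_1:\mathbb T\to\mathbb C$ parametrize smooth simple closed curves, with $X_l'=\ell_le^{i\theta_l}$ and constant speeds $\ell_l$. Let $X_0$ bound $\Omega$ and have outer normal $\nu_0$. For a smooth orientation preserving diffeomorphism $\psi$ of $\mathbb T$, put $\vartheta=\theta_1\circ\psi-\theta_0$ and

$$V=\frac{(X_1\circ\psi-X_0)\cdot\nu_0}{\delta t},\qquad K=\frac{\ell_1\,\psi'^2\,\theta_1'(\psi)}{\ell_0^2\cos\vartheta}.\tag{2.2}$$

**Lemma 2.2.** *Suppose that $|\vartheta|<\pi/2$ and*

$$\psi''=\psi'^2\,\theta_1'(\psi)\tan\vartheta,\qquad\int_{\mathbb T}V\,dx=0.\tag{2.3}$$

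*Let $\tilde u=r+\nabla q$ be the Helmholtz decomposition of $\tilde u\in L^4(\Omega)$, and let $\varphi$ be harmonic with $\partial_\nu\varphi=V$. Set*

$$\gamma=\frac{\alpha}{\alpha+\beta\delta t},\qquad u=\nabla\varphi+\gamma r,\qquad p=\frac\alpha{\delta t}(q-\varphi)-\beta\varphi.\tag{2.4}$$

*If*

$$\operatorname{osc}_{\partial\Omega}(p-K-DV)\le2m,\tag{2.5}$$

*then some control with $|E|\le M$ produces the velocity $u$ and the boundary map $\mathbf X=X_1\circ\psi\circ X_0^{-1}$.*

*Proof.* We have $\partial_s\mathbf X=(\ell_1/\ell_0)\psi'e^{i\theta_1(\psi)}$. Differentiating again, the first equation in (2.3) says that $\partial_s^2\mathbf X$ has no tangential component, and then $\partial_s^2\mathbf X=-K\nu_0$. The fields (2.4) satisfy (1.1a).

Add a constant to $p$ so that $|p-K-DV|\le m$ on $\partial\Omega$. Take $\lambda=P\operatorname{sign}V$ and $E=p-K-DV-\lambda$. Then $|E|\le M$, and (2.1) follows by integration by parts. □

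**Remark 2.3.** The bound on $E$ uses only $|\lambda|\le P$. The trajectories constructed below are therefore also admissible for the smoothed pinning laws of [1, Sections 3.2 and 4.3], for every value of the smoothing parameter.

## 3. Spurious limits via corrugation: the case $\alpha=0$

### 3.1 An approximation theorem

**Theorem 3.1.** *Let $\alpha=0$. Let $\Sigma(t)$ be a smooth family of simple closed curves, defined for $t$ near $[0,1]$, with curvature $\kappa$ and outward normal velocity $\frac12\kappa w^2$, where $w$ is smooth and real. Assume that*

$$\int_{\Sigma(t)}\kappa w^2\,ds\ne0,\qquad\operatorname{osc}_{\Sigma(t)}\kappa<2m\qquad(0\le t\le1).$$

*Then there is $T_0$, independent of $\beta$, such that $\Sigma$ is a flowless limit of the scheme with duration $T$ for every $T\ge T_0$.*

If $\kappa>0$, every smooth positive normal velocity has the required form.

*Proof.* We work on a compact neighborhood of $[0,1]$ on which the hypotheses hold. All estimates are uniform in $j$.

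*Step 1: the curves.* Choose $Z$ with $Z_x=\ell(t)e^{i\Theta}$, and put $N=-ie^{i\Theta}$ and $y_*=w/\ell$. Fix $a>0$ with $\operatorname{osc}\kappa+4a\le2m$. Then fix $k>0$ so small that

$$A_*:=\frac{2ik}{a\ell^2}\big(\partial_x^2y_*-\Theta_x^2y_*\big)e^{-iky_*}$$

satisfies $|A_*|\le a$. Let $\varepsilon=(\delta t/T)^{1/2}$ and $n=\lceil k/\varepsilon\rceil$. We take $\Gamma^j$ to be the curve

$$x\mapsto Z+(\ell/n)^2\operatorname{Re}(Ae^{inx})\,N\qquad\text{at }t=t_j,$$

where $A=0$ for $j=0$, $A=a$ for odd $j$, and $A=A_*$ for even $j\ge2$. Here $t_0=0$ and $t_{j+1}=t_j+h\varepsilon^2$, with $h\in[-1,2]$ to be chosen in each step.

Fix $j$ and evaluate all slowly varying quantities at $t_j$. Let $A_0,A_1$ be the amplitudes belonging to $j$ and $j+1$. The two curves have speed $\ell+O(\varepsilon^2)$, and each $x$-derivative of the remainder costs a factor $\varepsilon^{-1}$. Reparametrizing them with constant speed and keeping $x=0$ fixed gives, for $l=0,1$,

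$$\begin{aligned}X_l&=Z+lh\varepsilon^2Z_t+(\ell/n)^2\operatorname{Re}(A_le^{inx})N+e_le^{i\Theta}+O(\varepsilon^3),\\ \theta_l&=\Theta+(\ell/n)\operatorname{Im}(A_le^{inx})+\tilde e_l.\end{aligned}\tag{3.1}$$

Here $e_l,\tilde e_l$ are real, and their derivatives of order $\mu\ge0$ are $O(\varepsilon^{2-\mu})$.

*Step 2: the boundary map.* With $\psi=x+\varepsilon y(x)$, the differential equation in (2.3) becomes

$$y''=(1+\varepsilon y')^2F_\varepsilon(x,y),\qquad F_\varepsilon(x,y)=\varepsilon^{-1}\theta_1'(x+\varepsilon y)\tan\big(\theta_1(x+\varepsilon y)-\theta_0(x)\big).$$

By (3.1), $F_\varepsilon(x,y)=F(x,nx,y)+O(\varepsilon)$ for bounded $y$, together with two $y$-derivatives, where

$$F(x,\eta,y)=\Big(\Theta_x+\ell\operatorname{Re}(A_1e^{iky}e^{i\eta})\Big)\Big(\Theta_xy+\frac\ell k\operatorname{Im}\big((A_1e^{iky}-A_0)e^{i\eta}\big)\Big).$$

The mean of $F$ in $\eta$ is

$$\bar F(x,y)=\Theta_x^2y+\frac{\ell^2}{2k}\operatorname{Im}\big(A_1\bar A_0e^{iky}\big).$$

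Let $\bar y=0$ for $j=0$, $\bar y=y_*$ for odd $j$, and $\bar y=-y_*$ for even $j\ge2$. In each case $A_1\bar A_0e^{ik\bar y}$ is purely imaginary, and the definition of $A_*$ gives

$$\bar F(x,\bar y)=\bar y'',\qquad\partial_y\bar F(x,\bar y)=\Theta_x^2.\tag{3.2}$$

The operator $\mathcal G=(-\partial_x^2+\Theta_x^2)^{-1}$ exists on $\mathbb T$ because $\Theta_x\not\equiv0$. It satisfies $\|\mathcal G(f_1'+f_2)\|_{C^1}\le C(\|f_1\|_\infty+\|f_2\|_\infty)$. If $c(x,\eta)$ is smooth with mean zero in $\eta$, taking a primitive in $\eta$ therefore yields

$$\|\mathcal G[c(x,nx)f]\|_{C^1}\le C\varepsilon\|f\|_{C^1}.\tag{3.3}$$

Consider the map $\mathcal Ty=\mathcal G[\Theta_x^2y-(1+\varepsilon y')^2F_\varepsilon(\cdot,y)]$ on $C^1(\mathbb T)$. By (3.2) and (3.3), for $y$ near $\bar y$,

$$\|\mathcal T\bar y-\bar y\|_{C^1}\le C\varepsilon,\qquad\|\mathcal T'(y)\|\le C(\varepsilon+\|y-\bar y\|_{C^1}).$$

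The contraction principle gives a solution $y=\bar y+O(\varepsilon)$ in $C^1$, depending continuously on $h$. It is smooth by the equation.

*Step 3: the flux.* By (3.1), the displacement $X_1\circ\psi-X_0$ equals $\varepsilon\ell ye^{i\Theta}+O(\varepsilon^2)$. Its component along $N$ is

$$\tfrac12\varepsilon^2\kappa(hw^2-\ell^2y^2)+(\ell/n)^2\operatorname{Re}\big((A_1e^{iky}-A_0)e^{inx}\big)+O(\varepsilon^3).$$

Also $\nu_0=N+(\ell/n)\operatorname{Im}(A_0e^{inx})e^{i\Theta}+O(\varepsilon^2)$. Put $\bar h=0$ for $j=0$ and $\bar h=1$ otherwise. Then

$$TV=\tfrac12(h-\bar h)\kappa w^2+\operatorname{Re}(We^{inx})+O(\varepsilon),\qquad W=\frac{\ell^2}{k^2}\big(A_1e^{ik\bar y}-(1+ik\bar y)A_0\big).$$

The oscillating term has integral $O(\varepsilon)$, while $\int\kappa w^2\ne0$. By the intermediate value theorem, $\int V=0$ for some $h=\bar h+O(\varepsilon)$. With this choice,

$$TV=\operatorname{Re}(We^{inx})+O(\varepsilon).\tag{3.4}$$

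Inductively $t_j=j\delta t/T+O(\varepsilon)$ for $j\delta t\le T$. Hence the construction continues up to time $T$, and the curves converge in $C^1$.

*Step 4: the control bound.* By (3.4), $V$ has a primitive along $\Gamma^j$ that is $O(\varepsilon)$ and has bounded derivative. This primitive tends to zero in $C^{7/8}$, and hence in $W^{3/4,4}$. The potential $\varphi$ is conjugate to its harmonic extension. The curves are uniformly $C^2$, so the $W^{1,4}$ estimate for the Dirichlet problem [12] gives $\|\nabla\varphi\|_{L^4}\to0$. Thus $u\to0$ in $L^2$ and $\operatorname{osc}p\to0$.

Moreover, $K=\kappa+\operatorname{Re}(A_1e^{in\psi})+O(\varepsilon)$. Therefore

$$\operatorname{osc}(p-K-DV)\le\operatorname{osc}\kappa+2a+2D\sup|W|/T+o(1).$$

For $T\ge T_0:=2D\sup|W|/a$ and small $\delta t$, this is at most $2m$. Lemma 2.2 completes the proof. □

### 3.2 A converse

The next result shows that the mass error is no worse than order one, and that its sign in the convex case cannot be reversed.

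**Proposition 3.2.** *Let $\alpha=0$.*

1. *Every admissible trajectory satisfies $4\pi|\Omega^j|\le|\Gamma^j|^2\le|\Gamma^0|^2\exp(m^2j\delta t/(2D))$.*
2. *If a smooth family with $\kappa>0$ is a limit of the scheme, its enclosed area is nondecreasing. If the limit is flowless, the enclosed regions are nondecreasing under inclusion.*

*Proof.* Put $d=d^j=\delta t\,g^{j+1}$. For a unit vector $\tau$ and any vector $e$ we have $e\cdot(e-\tau)\ge|e|-1+\frac12|e-\tau|^2$. Testing (2.1) with the solution therefore gives

$$|\Gamma^{j+1}|-|\Gamma^j|+\tfrac12\|\partial_sd\|_2^2+\delta t\big(\beta\|u\|_2^2+D\|V\|_2^2\big)\le m\,\delta t\,\|V\|_1.\tag{3.5}$$

Part 1 follows from $m|V|-DV^2\le m^2/(4D)$ and the isoperimetric inequality.

For part 2, summing (3.5) gives $\sum_j\|\partial_sd^j\|_2^2\le C$ and $\sum_j\|d^j\cdot\nu^j\|_2^2\le C\delta t$. Regard $d$ as a function on $\mathbb T$, and write $d=d_NN+d_Te^{i\Theta}$ in the frame of the limit curve. No nonzero constant vector is everywhere tangent to a closed curve, so $\|d\|_{H^1}\le C(\|d'\|_2+\|d_N\|_2)$. Since $\nu^j-N\to0$ uniformly, we obtain

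$$\sum_j\|d^j\|_{H^1}^2\le C,\qquad\sum_j\|d^j_N\|_2^2\to0.\tag{3.6}$$

We also have $\max_j\|d^j\|_\infty\to0$. Indeed, any uniform limit $d$ of a subsequence is tangent to some $\Sigma(t)$ and satisfies $Z+d\in\Sigma(t)$. Strict convexity forces $d=0$.

Let $\chi\ge0$ be smooth. Stokes' theorem gives

$$\int_{\Omega^{j+1}}\chi-\int_{\Omega^j}\chi=\int_0^1\!\!\int_{\mathbb T}\chi(X_j+\varrho d)\;d\times(X_j'+\varrho d')\,dx\,d\varrho.$$

Use $d\times d'=\Theta_x|d|^2+d_Nd_T'-d_Td_N'$ and integrate the last term by parts. The right side becomes

$$\delta t\int_{\Omega^j}u^{j+1}\cdot\nabla\chi+\frac12\int_{\mathbb T}\chi(X_j)\,\Theta_x|d|^2\,dx,$$

up to an error bounded by $C(\|d_N\|_2+\|d\cdot\nu^j\|_2)\|d\|_{H^1}+C\|d\|_\infty\|d\|_{H^1}^2$. By (3.6), the sum of these errors tends to zero.

The second integral is nonnegative. Taking $\chi=1$ proves the first assertion. In the flowless case the first terms sum to $o(1)$ for every $\chi\ge0$, which proves the second. □

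### 3.3 Barycenter matching

Let $\Omega^0$ be the disc of radius $R_0$ about the origin, and let $\mathbf b_d\ne0$. Write $\mathbf b(\Omega)$ for the barycenter. The version over $[0,T]$ of the first objective in [1, Section 4.1] is

$$\mathcal J=\frac12|\mathbf b(\Omega(T))-\mathbf b_d|^2+\frac\zeta2\int_0^T\|E\|^2_{L^2(\Gamma(t))}\,dt.$$

Let $\mathcal J_{\delta t}$ be its value on a discrete trajectory, interpolated as a step function of time.

In the time-continuous model with $\alpha=0$, equations (1.1a) and (1.1b) hold on $\Omega(t)$ with the true curvature, and $V$ is the normal velocity of $\Gamma(t)$. We consider solutions regular enough for the usual formulas for the derivatives of length and of domain integrals.

**Corollary 3.3.** *Let $\alpha=0$. There are $T$, $\beta_0$ and $C$ such that, for all $\beta\ge\beta_0$ and $\zeta\ge0$,*

$$\limsup_{\delta t\to0}\ \inf\mathcal J_{\delta t}\le C\zeta,$$

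*whereas every time-continuous solution with $|E|\le M$ has $\mathcal J\ge|\mathbf b_d|^2/8$.*

*Proof.* The circles with center $t\mathbf b_d$ and radius $R_0+2t|\mathbf b_d|$ have positive normal velocity. Theorem 3.1 gives the first assertion, with $T$ and $C$ independent of $\beta$.

A continuous solution has constant area and satisfies

$$\frac d{dt}|\Gamma|+\beta\|u\|_2^2=-\int_\Gamma(E+\lambda+DV)V\le\frac{m^2}{4D}|\Gamma|.$$

Hence $\beta\int_0^T\|u\|_2^2\,dt\le2\pi R_0e^{m^2T/(4D)}$. Since $\dot{\mathbf b}=|\Omega|^{-1}\int_\Omega u$, we get

$$|\mathbf b(\Omega(T))|^2\le\frac{2Te^{m^2T/(4D)}}{\beta R_0}.$$

This is at most $|\mathbf b_d|^2/4$ for large $\beta$. □

## 4. Spurious limits via resonance: the case $\alpha>0$

In Section 3 the normal velocity changes by order one in each step, on the length scale $\delta t^{1/2}$. With inertia this would require unbounded pressure. We use instead a travelling corrugation of wavelength about $\delta t^{2/3}$, tuned so that its inertia nearly cancels its curvature.

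**Theorem 4.1.** *Let $\alpha>0$, with the velocity transferred by the harmonic mesh motion, and let $R_*>R_0>0$. There is $T_0$ such that, for every $T\ge T_0$, the family of concentric circles with radii*

$$\big(R_0^3+t(R_*^3-R_0^3)\big)^{1/3},\qquad0\le t\le1,$$

*is a limit of the scheme with duration $T$.*

The proof occupies the rest of this section.

### 4.1 Choosing the curves

We will fix $z\in(0,1)$ depending only on $mR_0$ and $R_*/R_0$. Put

$$n=\big\lceil(z^2\alpha R_0^3/\delta t^2)^{1/3}\big\rceil,\qquad v=\frac{4\sqrt\alpha\,(R_*^3-R_0^3)}{3zR_0^{3/2}\,T}.$$

Thus $\delta t$ is comparable to $n^{-3/2}$, and we may assume $v\le1$. Constants $C$ may depend on $z$ and the data, but not on $T$, $\delta t$ or $j$. The symbols $O$ and $o$ refer to $\delta t\to0$ with $T$ fixed, uniformly in $j$. All statements hold for sufficiently small $\delta t$.

Define $b_j\ge0$ by $(1+b_j)^2=\min\{1+z^3j,\ vn^{1/2}\}$, so that

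$$0\le b_{j+1}-b_j\le\frac{z^3}{1+b_j},\qquad(1+b_j)^2\le vn^{1/2}.\tag{4.1}$$

The radii $R_j$ are determined inductively below, and we will check that they stay in $[R_0/2,2R_*]$. Given $R_j$, set

$$z_j^2=\frac{\delta t^2n^3}{\alpha R_j^3},\qquad L_j=(1+b_j^2/2)^{1/2},\qquad\mu_j=z_j/L_j,$$

$$B_j=b_je^{-i(\mu_0+\dots+\mu_{j-1})},\qquad\sigma_j=\tfrac12b_jb_{j+1}\sin\mu_j,\qquad U_j=B_{j+1}-(1+i\sigma_j)B_j.$$

Then $|B_{j+1}-B_j|\le C$, $|\sigma_j|\le Cb_j$ and $|U_j|\le Cvn^{1/2}$.

Let $f_j=n^{-1}\operatorname{Im}(B_je^{inx})$, and let $\xi_j$ be the function of mean zero with $\xi_j'=ie^{i(x+f_j)}$. Its frequencies lie in $1+n\mathbb Z$, so $\xi_j$ is a closed curve with $n$-fold symmetry. It is $C^1$-close to the unit circle. Expanding the exponential and integrating gives

$$\xi_j=e^{ix}\big(c_j+n^{-2}\operatorname{Re}(B_je^{inx})\big)+O(n^{-5/2}),\tag{4.2}$$

where $c_j$ is the mean of $\cos f_j$. By (4.1), $c_j=1+O(n^{-3/2})$ and $c_{j+1}-c_j=O(n^{-2})$.

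We parametrize $\Gamma^j$ by

$$X_j=R_je^{i\Theta_j}\xi_j,\qquad\Theta_0=0,\qquad\Theta_{j+1}=\Theta_j+\omega_j.$$

In particular, $\Gamma^0$ is the circle of radius $R_0$.

### 4.2 Solving for the boundary map

**Lemma 4.2.** *There are $\omega_j$, $R_{j+1}$ and $\psi_j=\mathrm{id}+y$, with $y$ smooth and $2\pi/n$-periodic, for which (2.3) holds. They satisfy*

$$\omega_j=\sigma_j/n+O(n^{-2}),\qquad n\|y\|_\infty+\|y'\|_\infty+n^{-1}\|y''\|_\infty\le Cvn^{-3/2},\tag{4.3}$$

$$R_{j+1}/R_j=1+\sigma_j^2/(2n^2)+O(n^{-2}).\tag{4.4}$$

*With $W_j:=R_jU_j/(n^2\delta t)$, we have $|W_j|\le Cv$ and*

$$V=\operatorname{Re}(W_je^{inx})+O(n^{-1}),\qquad K=R_j^{-1}\big(1+\operatorname{Re}(B_{j+1}e^{inx})\big)+o(1).\tag{4.5}$$

*Proof.* The differential equation reads $y''=H(y,\omega)$, where

$$H=(1+y')^2\big(1+f_{j+1}'(x+y)\big)\tan\big(\omega+y+f_{j+1}(x+y)-f_j(x)\big).$$

Write $\langle\cdot\rangle$ for the mean. Consider the map

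$$(y,\omega)\mapsto\big(\partial_x^{-2}(H-\langle H\rangle),\ \omega-\langle H\rangle\big)$$

on pairs in which $y\in C^1$ is $2\pi/n$-periodic with mean zero. We use the norm $\|y'\|_\infty+|\omega|$ and work in the ball of radius $n^{-5/4}$ about $(0,\sigma_j/n)$. In this ball,

$$|H|\le C(1+b_j)^2/n\le Cvn^{-1/2},$$

$$\partial_{y'}H=O(n^{-1/2}),\qquad\partial_yH=O(n^{1/2}),\qquad\partial_\omega H=1+f_{j+1}'(x)+O(n^{-1}).$$

Each integration of a $2\pi/n$-periodic function of mean zero gains a factor $2\pi/n$. The map therefore has Lipschitz constant $O(n^{-1/2})$.

At the center of the ball,

$$\langle H\rangle=\frac{\sigma_j}n+\frac{\operatorname{Im}(B_{j+1}\bar B_j)}{2n}+O(n^{-2})=O(n^{-2}).$$

So the center is moved by $O(n^{-3/2})$ in the first component and by $O(n^{-2})$ in the second. The contraction principle yields a solution satisfying (4.3).

Put $\Lambda=R_{j+1}/R_j$. The quantity

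$$\delta t\,V/R_j=(\Lambda e^{i\omega_j}\xi_{j+1}\circ\psi_j-\xi_j)\cdot e^{i(x+f_j)}$$

is affine in $\Lambda$. By (4.2) and (4.3), it equals

$$(\Lambda-1)\big(1+O(n^{-3/2})\big)+c_{j+1}-c_j-\tfrac12\omega_j^2+\omega_jf_j+n^{-2}\operatorname{Re}\big((B_{j+1}-B_j)e^{inx}\big)+O(n^{-5/2}).$$

Its mean vanishes for a unique $\Lambda=1+\frac12\omega_j^2+c_j-c_{j+1}+O(n^{-5/2})$. What remains is $n^{-2}\operatorname{Re}(U_je^{inx})+O(n^{-5/2})$. This proves (4.4) and the formula for $V$. The formula for $K$ follows from (2.2). □

The amplitude $b_j$ grows only during the first $O(n^{1/2})$ steps, in which the radius changes by $O(n^{-1})$. Afterwards $\sigma_j^2=(1+o(1))\,vn^{1/2}z_j^2/2$. By (4.4) and the definition of $v$,

$$R_{j+1}^3-R_j^3=(1+o(1))\,(R_*^3-R_0^3)\,\delta t/T.$$

Hence $R_j\in[R_0/2,2R_*]$ for $j\delta t\le T$, and the curves $X_j(\cdot-\Theta_j)$ converge as claimed in Theorem 4.1. It remains to control the mesh and to verify (2.5).

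### 4.3 The resonance

**Lemma 4.3.** *Put $U_{-1}=0$. There is $C_0$, depending only on $R_*/R_0$, such that*

$$|B_{j+1}+z_j^{-2}(U_j-U_{j-1})|\le C_0z+o(1).$$

*Proof.* In this proof the constants in $O_0(\cdot)$ depend only on $R_*/R_0$. The numbers $z_j$ and $z$ are comparable up to such constants. The case $j=0$ follows from $U_0=B_1$ and $|B_1|\le z^3$.

For $j\ge1$ we have $z_j-z_{j-1}=O(n^{-3/2})$. The quantities below have derivatives $O(n^{1/2})$ in this parameter. At the cost of an error $o(1)$, we may thus take $z_{j-1}=z_j$. Taylor expansion in $\mu_j$ and $\mu_{j-1}$, together with (4.1), gives

$$U_j=-iz_jL_jB_j-\tfrac12\mu_j^2B_j+O_0(z^3),\qquad B_j-B_{j-1}=-i\mu_{j-1}B_{j-1}+O_0(z^2/L_j).$$

Since $L_j-L_{j-1}=O_0(z^3/L_j)$, it follows that

$$L_jB_j-L_{j-1}B_{j-1}=-iz_jB_{j-1}+O_0(z^2),\qquad\mu_j^2B_j-\mu_{j-1}^2B_{j-1}=O_0(z^3).$$

Thus $U_j-U_{j-1}=-z_j^2B_{j-1}+O_0(z^3)$. Finally, $B_{j+1}-B_{j-1}=O_0(z)$. □

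### 4.4 The mesh motion

Let $\Xi_j$ be the harmonic extension of $\xi_j$ to the unit disc $\mathbb D$. Let $Y$ be harmonic on $\Xi_j(\mathbb D)$ with $Y\circ\xi_j=\xi_{j+1}\circ\psi_j$. Up to similarities, $Y$ is the mesh map $Y^{j+1}$. Put

$$\Xi_j^+=Y\circ\Xi_j,\qquad S_j=\Xi_{j+1}^{-1}\circ\Xi_j^+.$$

**Lemma 4.4.** *These maps are well defined and bi-Lipschitz, $S_j$ maps $\mathbb D$ onto itself, and*

$$\|\nabla\Xi_j-I\|_\infty\le Cn^{-3/4},\qquad\|\nabla\Xi_j^+-\nabla\Xi_j\|_\infty\le Cn^{-1},\qquad\|\nabla S_j-I\|_\infty\le Cv\,\delta t.$$

*Proof.* Let $\|f\|_A$ be the sum of the moduli of the Fourier coefficients of $f$. This is an algebra norm, and the derivatives of order $l$ of the harmonic extension of $f$ are bounded by $C\|f^{(l)}\|_A$. With $G=\Xi_{j+1}-\Xi_j$, the formula for $\xi_j'$ gives

$$|\nabla\Xi_j-I|\le Cb_j/n,\qquad|\nabla^2\Xi_j|\le Cb_j,\qquad|\nabla G|\le C/n,\qquad|\nabla^2G|\le C.$$

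Let $G_0$ be the harmonic extension of $e=\xi_{j+1}\circ\psi_j-\xi_{j+1}$. This function obeys the bounds stated for $y$ in (4.3), and its frequencies lie in $1+n\mathbb Z$. By the Cauchy–Schwarz inequality, $\|e'\|_A\le C(\|e'\|_\infty+\|e''\|_\infty/n)$. Therefore

$$n|G_0|+|\nabla G_0|\le Cvn^{-3/2},\qquad\|G_0\|_{C^{1,1/8}}\le C\|e\|_{C^{1,1/8}}=O(n^{-11/8}).$$

Put $F=\nabla\Xi_j$ and $\mathsf A=(\det F)F^{-1}F^{-T}$. The components of both $\Xi_j$ and $\Xi_j^+$ are annihilated by $\operatorname{div}(\mathsf A\nabla\cdot)$. Hence $G_1=\Xi_j^+-\Xi_{j+1}-G_0$ vanishes on $\partial\mathbb D$ and solves

$$\operatorname{div}(\mathsf A\nabla G_1)=-\operatorname{div}\big((\mathsf A-I)\nabla(G+G_0)\big).$$

We have $\mathsf A\to I$ in $C^{1/8}$. The field on the right is bounded by $C(1+b_j)/n^2$, and by interpolation it is $O(n^{-13/8})$ in $C^{1/8}$. The Schauder estimate [6, Section 8.11] and the $W^{1,4}$ estimate [12] give

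$$\|\nabla G_1\|_\infty=O(n^{-13/8}),\qquad\|G_1\|_\infty\le C(1+b_j)/n^2.$$

This proves the first two inequalities of the lemma. The maps $\Xi_j^+$ and $\Xi_{j+1}$ have gradients close to $I$ on a convex set, so they are bi-Lipschitz. They have the same boundary image, and hence the same image. Finally,

$$\|\nabla S_j-I\|_\infty\le C\|\nabla(G_0+G_1)\|_\infty+C\|\nabla^2\Xi_{j+1}\|_\infty\|G_0+G_1\|_\infty\le Cvn^{-3/2}.\qquad□$$

### 4.5 The pressure

Define the velocities and pressures recursively by (2.4) and the mesh transfer. The transfer creates vorticity, whose accumulated effect we must bound.

We pull back objects on $\Omega^j$ by the map $R_je^{i\Theta_j}\Xi_j$, multiplying vectors by $e^{-i\Theta_j}$ and dividing potentials by $R_j$. Let $h_j,r_j,\varphi_j,q_j$ be the pull-backs of $\nabla\varphi,\gamma r,\varphi,q$ from (2.4) in step $j$, and let $u_j=h_j+r_j$. All of these inherit the $n$-fold symmetry. Also $r_0=0$ and $q_0=0$.

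Put $\|\cdot\|_*=n^{1/4}\|\cdot\|_{L^4(\mathbb D)}$. Morrey's inequality on one of $n$ congruent boundary cells of diameter about $1/n$ shows that every $n$-fold symmetric function $f$ satisfies

$$\operatorname{osc}_{\partial\mathbb D}f\le Cn^{-1}\|\nabla f\|_*.\tag{4.6}$$

**Lemma 4.5.** *If $v$ is small enough, independently of $\delta t$, then on $\partial\mathbb D$*

$$\operatorname{osc}\big(\varphi_j-n^{-1}\operatorname{Re}(W_je^{inx})\big)+\operatorname{osc}\big(q_{j+1}-n^{-1}\operatorname{Re}(W_je^{inx})\big)\le Cv\,\delta t.$$

*Proof.* We use the pulled-back Helmholtz operators $\Pi_\Xi,Q_\Xi$ of the Appendix. Write $\Pi,Q$ for $\Xi=\Xi_j$, write $\Pi^+,Q^+$ for $\Xi=\Xi_j^+$, and write $\Pi_0$ for $\Xi=\mathrm{id}$.

*Step 1: the potential part.* The function $\varphi_j$ solves

$$\int_{\mathbb D}\mathsf A\nabla\varphi_j\cdot\nabla\chi=\int_{\mathbb T}V\chi\,dx.$$

In polar coordinates, $\varphi^0=n^{-1}\varrho^n\operatorname{Re}(W_je^{inx})$ solves this problem with $I$ in place of $\mathsf A$ and $\operatorname{Re}(W_je^{inx})$ in place of $V$. It satisfies $\|\nabla\varphi^0\|_*\le Cv$. By (4.5), Lemma 4.4 and Lemma A.1, $\|\nabla(\varphi_j-\varphi^0)\|_*=O(n^{-3/4})$. Hence

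$$\|h_j\|_*\le Cv,\qquad\operatorname{osc}_{\partial\mathbb D}(\varphi_j-\varphi^0)=O(n^{-7/4}).\tag{4.7}$$

*Step 2: the rotational part.* On a simply connected domain, a constant rotation of a harmonic gradient is again a gradient. Also, $i$ times a solenoidal field with zero normal trace is the gradient of a function that is constant on the boundary. With $\omega=\omega_j$, it follows that $\Pi(e^{-i\omega}u_j)=(\cos\omega)r_j$. The recursion (2.4) therefore reads

$$r_{j+1}\circ S_j=\gamma\,\Pi^+(e^{-i\omega}u_j)=\gamma\big[(\cos\omega)r_j+(\Pi^+-\Pi)(e^{-i\omega}u_j)\big].$$

We have $\|\Pi^+-\Pi\|\le C/n$. Since $\Pi r_j=r_j$, we also have $\Pi^+(\Pi^+-\Pi)r_j=0$. Consequently

$$\|\Pi_0(\Pi^+-\Pi)r_j\|_*=\|(\Pi_0-\Pi^+)(\Pi^+-\Pi)r_j\|_*\le Cn^{-7/4}\|r_j\|_*.$$

Set $\rho_j=\|\Pi_0r_j\|_*$. Because $\Pi$ is close to $\Pi_0$, we have $\|r_j\|_*\le2\rho_j$. Using $|\omega|\le Cn^{-3/4}$ and (4.7), we obtain

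$$\|\Pi_0(r_{j+1}\circ S_j)\|_*\le\gamma(1+Cn^{-7/4})\rho_j+Cv/n.$$

Next, $(\Pi_0r_{j+1})\circ S_j=\Pi_{S_j}(r_{j+1}\circ S_j)$, and $r_{j+1}\circ S_j$ lies in the range of $\Pi^+$. Lemmas 4.4 and A.1 thus give

$$\rho_{j+1}\le(1+Cv\,\delta t)\,\|\Pi_0(r_{j+1}\circ S_j)\|_*.$$

Recall that $\gamma=(1+\beta\delta t/\alpha)^{-1}$ and $n^{-7/4}=o(\delta t)$. For small $v$ we conclude that

$$\rho_{j+1}\le\Big(1-\frac{\beta\delta t}{2\alpha}\Big)\rho_j+\frac{Cv}n.$$

Since $\rho_0=0$, this yields $\|u_j\|_*\le Cvn^{1/2}$.

*Step 3: the transferred potential.* Up to a constant,

$$q_{j+1}\circ S_j=\varphi_j+Q\big((e^{-i\omega}-1)h_j\big)+Q(e^{-i\omega}r_j)+(Q^+-Q)(e^{-i\omega}u_j).$$

The third term is constant on $\partial\mathbb D$, as noted in Step 2. By (4.6), the second has oscillation $O(n^{-7/4})$ there. The fourth has oscillation at most $Cn^{-2}\|u_j\|_*\le Cvn^{-3/2}$. On $\partial\mathbb D$ we have $S_j=\psi_j=\mathrm{id}+O(n^{-5/2})$. Together with (4.7), this proves the lemma. □

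*Proof of Theorem 4.1.* By (2.4), Lemma 4.5 and (4.4), the pressure on $\Gamma^j$ equals

$$-\frac1{R_jz_j^2}\operatorname{Re}\big((U_j-U_{j-1})e^{inx}\big)$$

up to a function of oscillation at most $Cv+o(1)$. Combining this with (4.5) and Lemma 4.3 gives

$$\operatorname{osc}(p-K-DV)\le4C_0z/R_0+Cv+o(1).$$

Fix $z$ with $4C_0z/R_0\le m$. Then choose $T_0$ so that, for $T\ge T_0$, Lemma 4.5 applies and $Cv\le m/2$. For small $\delta t$, condition (2.5) holds in every step, and Lemma 2.2 supplies admissible controls. The mesh maps are bi-Lipschitz by Lemma 4.4, and convergence of the curves was shown in Section 4.2. □

## 5. Conclusions and future directions

The results do not contradict any theorem of [1], but they limit its extension in time. For the distributed admissible set with $M>P$, no estimate uniform over the controls can make the mass error vanish with the time step. This holds without inertia, and with inertia under the harmonic mesh transfer. It also holds for the smoothed pinning laws. Without inertia, optimal values can fail to converge as well.

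A convergence theory therefore needs further restrictions on the controls or the geometry, or a different boundary update. The midpoint normal of [3, 8] conserves area exactly and so excludes the limits found here.

Our corrugations have wavelengths of order $\delta t^{1/2}$ and $\delta t^{2/3}$. The examples consequently say nothing about a fixed electrode array, such as the $3\times3$ device in the experiments of [1], or about a fixed finite element mesh. Two questions are left open: which relation between time step and electrode size restores convergence, and whether Theorem 3.1 extends to general shapes when $\alpha>0$.

## Appendix

Let $\Xi$ be a Lipschitz map on $\mathbb D$ with $\|\nabla\Xi-I\|_\infty\le\eta_0$. For $f\in L^4(\mathbb D;\mathbb R^2)$, write $f\circ\Xi^{-1}=r+\nabla q$ on $\Xi(\mathbb D)$, with $r$ orthogonal to all gradients. Define $\Pi_\Xi f=r\circ\Xi$ and $Q_\Xi f=q\circ\Xi$. Put $F=\nabla\Xi$ and $\mathsf A=(\det F)F^{-1}F^{-T}$.

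**Lemma A.1.** *For a sufficiently small absolute constant $\eta_0$, the form $\int_{\mathbb D}\mathsf A\nabla q\cdot\nabla\chi$ defines an isomorphism from $W^{1,4}(\mathbb D)/\mathbb R$ onto $(W^{1,4/3}(\mathbb D)/\mathbb R)^*$, with uniformly bounded inverse. The operators $\Pi_\Xi$ and $\nabla Q_\Xi$ are uniformly bounded on $L^4(\mathbb D)$. In the operator norm, they are Lipschitz functions of $\nabla\Xi\in L^\infty$.*

*Proof.* For $\mathsf A=I$, the first assertion is the boundedness of the Helmholtz decomposition in $L^4$ on a smooth bounded domain [5]. A Neumann series extends it to $\mathsf A$ near $I$, with Lipschitz dependence of the inverse on $\mathsf A$. A change of variables gives

$$\int_{\mathbb D}\mathsf A\nabla Q_\Xi f\cdot\nabla\chi=\int_{\mathbb D}(\det F)F^{-1}f\cdot\nabla\chi,\qquad\Pi_\Xi f=f-F^{-T}\nabla Q_\Xi f.$$

The remaining assertions follow. □
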